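# Learning Stationary Diffusions from Interventions at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the drift of a nonlinear stochastic differential equation can be learned from $n$ steady-state observations collected under shift interventions. The drift is $\beta$-smooth with $\beta>1$, each of its $d$ components depends on at most $k$ variables, and the causal graph is unknown and may have cycles. We show that 1) the minimax rate in supremum norm on a cube is $(\log n/n)^{\beta/(2\beta+4+k)}$, so the exponent does not involve $d$; 2) a finite list of interventions, fixed in advance, attains this rate over the whole class, and one intervention per variable suffices when the nonlinearity is bounded; and 3) no adaptive experiment improves the rate, whatever the number and strength of its shifts. We know of no earlier minimax rate for this problem.

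## 1 INTRODUCTION

Stationary diffusions describe causal systems with feedback. The variables follow a stochastic differential equation whose drift encodes the mechanisms, and the data are independent draws from its steady state. This suits experiments such as single-cell perturbation screens, where measuring a unit destroys it. A single steady state does not determine the drift in general, so one also samples the steady states produced by interventions. How many samples are then needed?

Much of the existing theory concerns linear drifts, whose steady states are Gaussian (Varando and Hansen, 2020; Dettling et al., 2023; Salehkaleybar, 2026). For nonlinear drifts, Lorch et al. (2024) introduced a kernel objective, later made cheaper by Bleile et al. (2026), and left open how far interventional densities determine the model. The closest work to ours is Zweig et al. (2025). They bound the number of shifts that identify a low-rank linear drift, and treat contractive two-layer networks as the noise tends to zero. Their guarantees use exact population moments.

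A second body of work is nonparametric. Liu and Liu (2025) study uniqueness of coefficients given an invariant measure. Schwank and Drton (2026a,b) study recovery from steady-state observations when the causal graph is known, and the latter paper lists further results on identifiability from experiments. To our knowledge, the statistical cost of learning a nonlinear drift with an unknown cyclic graph has remained open.

The problem is also related to inverse problems with interior data. Bal and Uhlmann (2013) recover the coefficients of an elliptic equation from ratios of its solutions, provided that the ratios satisfy a rank condition. There the condition is enforced by choosing boundary values (see also Alberti, 2022). Here the experimenter can only add a constant vector to the drift.

In this paper we find the minimax rate. Our estimator, the Balanced Stein Estimator (BSE, Section 3), adds up the Stein identities of several environments, with weights that cancel the derivative of the test function. It avoids smoothing in $d$ dimensions, although the steady states need not factorize over the graph. A matching lower bound holds for all adaptive experiments.

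The estimator needs the score differences between environments to span $\mathbb R^d$. In Section 4 we prove that this can be arranged uniformly over the class. The main step is a lower bound on the score of a strongly shifted diffusion, which requires neither reversibility nor small noise.

## 2 BACKGROUND

We recall the model and the two identities on which the estimator is built.

### 2.1 STATIONARY DIFFUSIONS

For a drift $b:\mathbb R^d\to\mathbb R^d$ and a shift $x\in\mathbb R^d$, consider
$$dY_t=(b(Y_t)+x)\,dt+\sqrt2\,dW_t .$$
Write $p^b_x$ for its stationary density and $s^b_x=\nabla\log p^b_x$ for the score. The stationary Fokker–Planck equation $\Delta p=\nabla\cdot((b+x)p)$ gives Stein's identity
$$\mathbb E_{p^b_x}\big[\Delta\varphi+(b+x)\cdot\nabla\varphi\big]=0,\qquad\varphi\in C_c^2(\mathbb R^d).\tag{1}$$
Its use as a moment condition goes back to Hansen and Scheinkman (1995).

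### 2.2 SCORE DIFFERENCES

Dividing the Fokker–Planck equation by the density gives
$$\Delta p^b_x/p^b_x-(b+x)\cdot s^b_x=\nabla\cdot b.\tag{2}$$
The right side does not depend on $x$. Differences of (2) between environments are therefore linear equations for $b(y)$, with score differences as coefficients.

Let $Q_r=[-r,r]^d$, and let $\|\cdot\|_Q$ be the supremum norm on $Q$. A *design* is a list $X=(x_0,\dots,x_J)$ with $x_0=0$. We abbreviate the subscript $x_j$ to $j$ and put
$$G_b(y)=\big[s^b_1(y)-s^b_0(y),\ \dots,\ s^b_J(y)-s^b_0(y)\big]\in\mathbb R^{d\times J}.$$
The design is *$\sigma$-informative* for $b$ if $G_bG_b^\top\succeq\sigma^2I$ on $Q_3$. In that case define
$$(a^b_{i1},\dots,a^b_{iJ})^\top=-G_b^\top(G_bG_b^\top)^{-1}e_i,\qquad a^b_{i0}=-\sum_{j\ge1}a^b_{ij}.$$
These weights satisfy
$$\sum_{j=0}^Ja^b_{ij}=0,\qquad\sum_{j=0}^Ja^b_{ij}\,s^b_j=-e_i\qquad\text{on }Q_3.\tag{3}$$

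## 3 THE BALANCED STEIN ESTIMATOR (BSE)

This section states the main result and constructs the estimator. Complete proofs are in Section A.

**Problem Setting** Fix $2\le k\le d$, $\beta>1$, $L\ge2$ and $0<m\le1/2$. Let $\mathcal B$ be the class of drifts $b$ such that

1. each $b_i$ depends on at most $k$ coordinates, which are not known;
2. $|b(0)|\le L$, $b$ is $L$-Lipschitz, and each $\partial_lb_i$ has Hölder norm at most $L$ in $C^{\beta-1}(\mathbb R^d)$;
3. $(b(y)-b(y'))\cdot(y-y')\le L-m|y-y'|^2$ for all $y,y'$.

Let $\mathcal B_{\rm lin}$ consist of those $b\in\mathcal B$ with $\sup_y|b(y)+Ay|\le L$ for some unknown matrix $A$. Let $\mathcal B(X,\sigma)$ consist of those $b\in\mathcal B$ for which $X$ is $\sigma$-informative.

An *experiment* has $n$ rounds. In each round the learner chooses a shift $x\in\mathbb R^d$, possibly using earlier data, and receives a fresh draw from $p^b_x$. A fixed design divides the rounds equally among its shifts. Set
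$$h=\Big(\frac{\log n}{n}\Big)^{1/(2\beta+4+k)},\qquad\rho_n=h^\beta .$$
Constants $c,C>0$ may depend on $(d,k,\beta,L,m)$, and on $(X,\sigma)$ where these appear.

**Theorem 1 (Minimax rate).** *For all large $n$,*
$$c\rho_n\ \le\ \inf_{\text{experiment},\ \hat b}\ \sup_{b\in\mathcal B}\ \mathbb E\|\hat b-b\|_{Q_1}\ \le\ C\rho_n .$$
*The upper bound is attained by a fixed design that does not depend on $n$. The same bounds hold over $\mathcal B_{\rm lin}$, where the design can be $(0,Re_1,\dots,Re_d)$ for a constant $R$.*

The theorem follows from Theorems 3, 5 and 7 below.

**Rationale** Condition 3 asks for contraction only at large distances, so it allows several stable states and limit cycles. The class $\mathcal B_{\rm lin}$ covers, for example, linear decay plus a sigmoid network.

Taking $k=d$ removes the sparsity assumption and gives the exponent $\beta/(2\beta+4+d)$. For a gradient drift, the exponent from a continuously observed trajectory is $\beta/(2\beta+d)$ (Dalalyan and Reiß, 2007). From steady-state samples it is $\beta/(2\beta+2+d)$, because such a drift is the score of a $(\beta+1)$-smooth density. General drifts thus cost exactly one further derivative.

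**Proposed statistic** Take a probability density $\chi\in C_c^\infty(-1,1)$. Take a kernel $K\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. For a set $S$ of $k$ coordinates and $z\in\mathbb R^S$, define the window
$$w_{S,z}(y)=\prod_{l\in S}\frac1hK\Big(\frac{y_l-z_l}{h}\Big)\prod_{l\notin S}\chi(y_l).$$
It is narrow in only $k$ directions.

Let $f\in\mathcal B$ be a candidate drift for which $X$ is informative. Let $\tilde a_{ij}$ be the convolution of $a^f_{ij}$ with a standard mollifier of radius $h$. Writing $\hat{\mathbb E}_j$ for a sample average in environment $j$, define
$$T_{i,S,z}(f)=\sum_{j=0}^J\hat{\mathbb E}_j\big[\Delta\varphi_j+(f+x_j)\cdot\nabla\varphi_j\big],\qquad\varphi_j=\frac{w_{S,z}\,\tilde a_{ij}}{p^f_j}.\tag{4}$$
The next result shows that this statistic estimates a window average of $f_i-b_i$, with an error of higher order. It uses the exponents
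$$\alpha=\min\{\beta-1,\tfrac12\},\qquad\kappa=\min\Big\{\frac{\alpha}{1+\alpha},\frac1\beta\Big\},\qquad\ell=1+\frac1{\beta+k}.$$

**Proposition 2.** *Fix $1\le r<r'\le2$ and let $n$ be large. Let $b\in\mathcal B$, $f\in\mathcal B(X,\sigma)$ and $\delta\in[\rho_n,1]$ satisfy*
$$\|f-b\|_{Q_{r'}}\le\delta,\qquad\max_j\|p^f_j-p^b_j\|_{L^1}\le9\delta^\ell .$$
*If the data come from $b$, then for all $i$, $S$ and $z\in[-r,r]^S$,*
$$\Big|\mathbb E\,T_{i,S,z}(f)-\int w_{S,z}\,(f_i-b_i)\Big|\le C\delta^{1+\kappa}.$$
*Here $C$ may also depend on $r'-r$.*

### 3.1 ESTIMATING THE DRIFT WITH BSE

Proposition 2 suggests starting from a rough estimate and correcting it several times. This follows the familiar scheme of one-step estimation with sample splitting (see, e.g., Chernozhukov et al., 2018). The rough estimate uses the method of Yatracos (1985).

Put $\varepsilon=\rho_n^\ell$ and $\gamma=\alpha/(d+2+\alpha)$. Let $N$ be the least integer with $\gamma(1+\kappa)^N\ge1$, and let $r_t=2-t/N$. Split the data of each environment into $N+1$ equal batches. Let $\mathcal N\subset\mathcal B$ be a smallest $(\varepsilon/\log n)$-net of $\mathcal B$ for $\|\cdot\|_{Q_{\log n}}$.

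**Screening** Using batch $0$, let $\mathcal C$ be the set of $f\in\mathcal N$ such that
$$\Big|\int_Ep^f_j-\hat{\mathbb E}_j\mathbf 1_E\Big|\le2\varepsilon$$
for every $j$ and every set $E=\{p_j^{f'}>p_j^{f''}\}$ with $f',f''\in\mathcal N$. Pick any $f^0\in\mathcal C$.

**Correction** For $t=1,\dots,N$, compute (4) on batch $t$ and choose
$$f^t\in\arg\min_{f\in\mathcal C}\ \max_{i,\,S,\,z\in[-r_t,r_t]^S}\Big|\int w_{S,z}\,(f^{t-1}_i-f_i)-T_{i,S,z}(f^{t-1})\Big|.$$
The BSE is $\hat b=f^N$. If $\mathcal C$ is empty or some weights are undefined, set $\hat b(y)=-y$. The procedure does not use $\sigma$.

**Theorem 3 (Upper bound).** *For every design $X$ and $\sigma>0$ there is $C_*$ such that, for large $n$ and all $b\in\mathcal B(X,\sigma)$,*
$$\mathbb P\big(\|\hat b-b\|_{Q_1}>C_*\rho_n\big)\le C/n,\qquad\mathbb E\|\hat b-b\|_{Q_1}\le C\rho_n.$$

*Proof (sketch).* Screening leaves only candidates whose densities are within $9\varepsilon$ of the true ones in $L^1$. By (2), their drift errors are $O(\rho_n^\gamma)$. The statistics (4) fluctuate by $O(\rho_n)$, so each correction turns an error $\delta$ into $O(\delta^{1+\kappa}+\rho_n)$. The details are in Section A.2. ∎

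The estimator also recovers the graph. Define the *strength* of the edge $l\to i$ as the largest change in $b_i$ between two points of $Q_1$ that differ only in coordinate $l$. The triangle inequality gives the following.

**Corollary 4.** *In the setting of Theorem 3, report the edges whose strength in $\hat b$ exceeds $2C_*\rho_n$. With probability at least $1-C/n$, no absent edge is reported and every edge of strength greater than $4C_*\rho_n$ is reported.*

### 3.2 OPTIMALITY

**Theorem 5 (Lower bound).** *For large $n$, every experiment and every estimator satisfy $\sup_{b\in\mathcal B_{\rm lin}}\mathbb E\|\hat b-b\|_{Q_1}\ge c\rho_n$.*

The hard instances add to the drift $-y$ a small vortex that preserves the unperturbed steady state. A vortex of amplitude $h^\beta$ and width $h$ changes a shifted steady state by $O(h^{2\beta+4+k})$ in $\chi^2$ divergence. This bound is uniform over all shifts, because a strong shift moves the data away from the vortex.

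## 4 CHOOSING THE INTERVENTIONS

It remains to find informative designs. For a gradient drift, $s^b_x-s^b_0=x$ and any basis works. In general the density has no closed form. Our substitute is the following description of the score under a strong shift.

**Theorem 6 (Scores under strong shifts).**

1. *There are $c_0,R_0>0$ such that $x\cdot s^b_x(y)\ge c_0|x|^2$ for all $b\in\mathcal B$, $y\in Q_3$ and $|x|\ge R_0$.*
2. *For $b\in\mathcal B_{\rm lin}$, let $\Sigma$ solve $A\Sigma+\Sigma A^\top=2I$. Then $s^b_x(y)=\Sigma^{-1}A^{-1}x+o(|x|)$ as $|x|\to\infty$, uniformly over $b\in\mathcal B_{\rm lin}$ and $y\in Q_3$.*

*Proof (sketch).* Under a strong shift, the process reaches $y$ only if the noise makes a large excursion. Slightly reducing the excursion makes the path much more likely and barely moves its endpoint. So the density cannot be flat at scale $1/|x|$. At that scale it approaches a positive solution of $\Delta q=\theta\cdot\nabla q$ with $\theta=x/|x|$, and every nonconstant positive solution increases strictly in the direction $\theta$. Section A.4 proves both parts. ∎

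**Theorem 7 (Informative designs).**

1. *There is a finite design $X$ with $\mathcal B(X,1)=\mathcal B$.*
2. *For all large $R$, the design $X=(0,Re_1,\dots,Re_d)$ satisfies $\mathcal B(X,1)\supseteq\mathcal B_{\rm lin}$.*
3. *For each $b\in\mathcal B$ and Lebesgue-almost every $(x_1,\dots,x_{2d})$, the design $(0,x_1,\dots,x_{2d})$ is $\sigma$-informative for $b$ for some $\sigma>0$.*

By part 3, $2d$ random shifts of arbitrarily small size give the rate $\rho_n$, with a constant depending on $b$ and on the shifts. The proof uses that the score is analytic in $x$. Evaluation of an analytic function at finitely many random points appears in the tests of Chwialkowski et al. (2015) and, for a conditioning variable, of Jitkrittum et al. (2020). The dimension count that treats all $y$ at once is in the spirit of Sontag (2002).

## 5 CONCLUSION

We have shown that a nonlinear diffusion with an unknown, possibly cyclic graph can be learned from interventional steady states at the rate $(\log n/n)^{\beta/(2\beta+4+k)}$, and that no experiment with shifts does better. The result has three limitations. The constants depend on $d$, and we do not bound them polynomially. The BSE searches an exponentially large net. The noise level, the shifts and the class parameters are assumed known. Removing any of these would be a natural next step.

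---

# Supplementary

## A PROOFS

We begin with three standard lemmas. Let $b\in\mathcal B$, $v=b+x$ and $p=p^b_x$. Since $v$ points inward on large spheres, it has a zero $y^*$. Conditions 2 and 3 give
$$(|x|-L)/L\le|y^*|\le C(1+|x|).\tag{5}$$

**Lemma 8.** *The diffusion has a unique invariant law. Its density is positive, belongs to $C^{2,\alpha}_{\rm loc}$ and solves the Fokker–Planck equation. Uniformly over $b\in\mathcal B$ and $x\in\mathbb R^d$:*

*(a) $\int e^{m|y-y^*|^2/4}p(y)\,dy\le C$.*

*(b) $|\nabla\log p(y)|\le C(1+|y-y^*|)$ and $p(y)\ge ce^{-C|y-y^*|^2}$.*

*Uniformly over $b\in\mathcal B$ and $x$ in a bounded set:*

*(c) $\|p\|_{C^{2,\alpha}(Q_4)}+\|1/p\|_{Q_4}\le C$.*

*(d) With $V=1+|y|^2$ and some $\lambda>0$, the transition semigroup satisfies $|P_tg-\int gp|\le Ce^{-\lambda t}V$ whenever $|g|\le V$.*

*Proof.* The generator maps $U=e^{m|y-y^*|^2/4}$ to a function bounded above by $C-U$. Existence, uniqueness, positivity, local Sobolev regularity and (a) follow from the Lyapunov theory in Bogachev et al. (2015). Schauder theory then gives $p\in C^{2,\alpha}_{\rm loc}$.

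For (b), put $R=1+|y-y^*|$. The function $q(z)=p(y+z/R)/p(y)$ solves
$$\Delta q=R^{-1}v\cdot\nabla q+R^{-2}(\nabla\cdot v)\,q,\tag{6}$$
where $v$ and $\nabla\cdot v$ are evaluated at $y+z/R$. The coefficients are uniformly bounded on $|z|\le2$, so Harnack's inequality and interior estimates give $|\nabla q(0)|\le C$. By (a), $p\ge c$ at some point within distance $C$ of $y^*$. Integrating the gradient bound from there gives the lower bound on $p$.

Part (c) follows from (b), $\int p=1$ and Schauder estimates. Part (d) is the quantitative Harris theorem of Eberle et al. (2019), whose constants depend only on the Lipschitz bound and the Lyapunov inequality for $V$. ∎

**Lemma 9** (Gilbarg and Trudinger, 2001, Theorem 8.17)**.** *Suppose $g\in C^2$ solves $\Delta g-\nabla\cdot(vg)=\nabla\cdot F$ on $Q_{r'}$. For $r<r'$ and $\ell>1$,*
$$\|g\|_{Q_r}\le C\big(\|g\|_{L^\ell(Q_{r'})}+\|F\|_{Q_{r'}}\big),$$
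*where $C$ depends only on $d,r,r',\ell$ and $\|v\|_{Q_{r'}}$.*

**Lemma 10** (Caffarelli and Littman, 1982)**.** *Every positive solution of $\Delta H=H/4$ on $\mathbb R^d$ has the form $H(z)=\int e^{\omega\cdot z/2}\,\nu(d\omega)$ for a finite nonnegative measure $\nu$ on the unit sphere.*

### A.1 PROOF OF PROPOSITION 2

Write $u=f-b$, $p_j=p^b_j$, $q_j=p^f_j$, $g_j=p_j/q_j-1$ and $\psi_j=w_{S,z}\tilde a_{ij}$. For large $n$, each $\psi_j$ is supported in $Q'=Q_{(r+r')/2}$.

By Lemma 8(c), the weights $a^f_{ij}$ are uniformly bounded and Lipschitz on $Q_3$. Hence, on $Q_2$,
$$|\tilde a_{ij}-a^f_{ij}|\le Ch,\qquad|\tilde a_{ij}|+|\nabla\tilde a_{ij}|\le C,\qquad|\nabla^2\tilde a_{ij}|\le C/h.\tag{7}$$
In particular $\int|\psi_j|\le C$. Subtracting (1) from the mean of (4) gives
$$\mathbb E\,T_{i,S,z}(f)=\sum_j\int p_j\,u\cdot\nabla\varphi_j=\sum_j\int(1+g_j)\,u\cdot(\nabla\psi_j-\psi_js^f_j).$$
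By (3) and (7), $\sum_j\psi_j=0$ and $\sum_j\psi_js_j^f=-w_{S,z}\,(e_i+O(h))$. Integrating by parts in the terms containing $g_j$, we obtain
$$\mathbb E\,T_{i,S,z}(f)=\int w_{S,z}u_i+O(h\delta)-\sum_j\int\psi_j\big(g_j\nabla\cdot u+u\cdot\nabla g_j+g_j\,u\cdot s^f_j\big).\tag{8}$$

It remains to bound the last sum. The difference of the two densities solves
$$\Delta(p_j-q_j)-\nabla\cdot\big((b+x_j)(p_j-q_j)\big)=-\nabla\cdot(uq_j).$$
Both densities are bounded on $Q_2$, so
$$\|p_j-q_j\|_{L^\ell(Q_2)}\le C\|p_j-q_j\|_{L^1}^{1/\ell}\le C\delta.$$
Lemma 9 now gives $\|g_j\|_{Q'}\le C\delta$.

On $Q'$, the function $g_j$ is bounded in $C^2$ and $u$ is bounded in $C^{1,\alpha}$. Interpolation gives $\|\nabla g_j\|_{Q'}\le C\delta^{1/2}$ and $\|\nabla u\|_{Q'}\le C\delta^{\alpha/(1+\alpha)}$. Finally $h\le\delta^{1/\beta}$. Every error term in (8) is therefore $O(\delta^{1+\kappa})$. ∎

### A.2 PROOF OF THEOREM 3

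Throughout, $n$ is large and $b\in\mathcal B(X,\sigma)$.

**Step 1: the net.** Each component of a drift is a function of one of finitely many sets of $k$ variables. Cover their range by $O(\log^kn)$ unit cubes, and apply the entropy bound of Kolmogorov and Tikhomirov (1959) on each. This gives
$$\log|\mathcal N|\le C\varepsilon^{-k/\beta}(\log n)^{2k}.$$
Our choice of $\ell$ ensures that
$$n\varepsilon^{2+k/\beta}=(\log n)\,h^{(2\beta+k)/(\beta+k)-4}\ge h^{-2}.$$
Hence $\log|\mathcal N|+\log n=o(n\varepsilon^2)$.

Let $b^\circ\in\mathcal N$ be nearest to $b$. Run the diffusions with drifts $b+x_j$ and $b^\circ+x_j$ from the initial law $p^b_j$ for a time $\tau$. Girsanov's theorem, Pinsker's inequality and Lemma 8(d) give
$$\|p^b_j-p^{b^\circ}_j\|_{L^1}\le\Big(\frac\tau2\int|b-b^\circ|^2p^b_j\Big)^{1/2}+Ce^{-\lambda\tau}.$$
By Lemma 8(a), the integral is at most $\varepsilon^2/\log^2n+Ce^{-c\log^2n}$. Taking $\tau=\lambda^{-1}\log n$ yields $\|p^b_j-p^{b^\circ}_j\|_{L^1}\le\varepsilon$.

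**Step 2: screening.** By Hoeffding's inequality, all frequencies used in screening are within $\varepsilon$ of their means, except with probability
$$2(J+1)|\mathcal N|^2e^{-cn\varepsilon^2}\le1/n.$$
Assume this event from now on. Then $b^\circ\in\mathcal C$. For $f\in\mathcal C$, the set $E=\{p^f_j>p^{b^\circ}_j\}$ shows that $\|p^f_j-p^{b^\circ}_j\|_{L^1}\le8\varepsilon$. Therefore
$$\max_j\|p^f_j-p^b_j\|_{L^1}\le9\varepsilon\qquad\text{for all }f\in\mathcal C.\tag{9}$$

**Step 3: a rough bound.** Mollifying at a scale $t\le1$ shows that
$$\|g\|_{C^2(Q_3)}\le C\big(t^{-d-2}\|g\|_{L^1}+t^\alpha\|g\|_{C^{2,\alpha}(Q_4)}\big).$$
With (9) and Lemma 8(c), this gives $\|p^f_j-p^b_j\|_{C^2(Q_3)}\le C\varepsilon^\gamma$ for $f\in\mathcal C$. In particular, $\mathcal C\subset\mathcal B(X,\sigma/2)$.

Write (2) for both $b$ and $f$, multiply by $a^b_{ij}$, sum over $j$, and subtract. By (3),
$$f_i-b_i=\sum_ja^b_{ij}\Big[\frac{\Delta p^b_j}{p^b_j}-\frac{\Delta p^f_j}{p^f_j}+(f+x_j)\cdot(s^f_j-s^b_j)\Big].$$
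So $\|f-b\|_{Q_3}\le C\rho_n^\gamma$ for every $f\in\mathcal C$.

**Step 4: window averages control the error.** For $1\le r\le2$, put
$$\|u\|_{*,r}=\max_{i,\,S,\,z\in[-r,r]^S}\Big|\int w_{S,z}u_i\Big|.$$
We claim that, for $u=f-b$ with $f\in\mathcal B$,
$$\|u\|_{Q_r}\le C(\|u\|_{*,r}+\rho_n).\tag{10}$$
Let $\Pi_S$ integrate out the coordinates outside $S$ against $\chi$. These operators commute and are contractions for $\|\cdot\|_{Q_r}$. Taylor's theorem and the moment conditions on $K$ give
$$\Big|\int w_{S,z}u_i-\Pi_Su_i(z)\Big|\le Ch^\beta.$$
Choose sets $S,S'$ of size $k$ containing the variables of $b_i$ and $f_i$, respectively. Then $(I-\Pi_S)(I-\Pi_{S'})u_i=0$, that is,
$$u_i=\Pi_Su_i+\Pi_{S'}u_i-\Pi_S\Pi_{S'}u_i.$$
This proves (10).

**Step 5: fluctuations.** Condition on the batches before batch $t$, so that $f^{t-1}$ is fixed. By (7) and Lemma 8(c), each function averaged in (4) is bounded by $Ch^{-k-2}$. It vanishes outside a set of probability $Ch^k$, so its variance is at most $Ch^{-k-4}$. It is also $Ch^{-k-3}$-Lipschitz in $z$.

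Apply Bernstein's inequality on a grid of values of $z$ with spacing $h^{\beta+k+3}$. The grid has size polynomial in $n$. With probability at least $1-1/n$,
$$\max_{i,S,z}|T_{i,S,z}-\mathbb ET_{i,S,z}|\le C\sqrt{\frac{\log n}{nh^{k+4}}}+C\frac{\log n}{nh^{k+2}}+Ch^\beta\le C\rho_n.$$

**Step 6: iteration.** Let $\delta_t=\|f^t-b\|_{Q_{r_t}}+\rho_n$. Step 3 gives $\delta_t\le C\rho_n^\gamma\le1$ for every $t$. By (9), Proposition 2 applies to $f^{t-1}$ with $\delta=\delta_{t-1}$ and with $\sigma/2$ in place of $\sigma$.

Together with Step 5, it shows that the objective in round $t$ differs from $\|f-b\|_{*,r_t}$ by at most $C(\delta_{t-1}^{1+\kappa}+\rho_n)$, for every $f$. Compare $f^t$ with $b^\circ$, for which $\|b^\circ-b\|_{*,r_t}\le C\varepsilon$, and use (10). This gives
$$\delta_t\le C(\delta_{t-1}^{1+\kappa}+\rho_n).$$
Since $N$ is a constant, induction gives $\delta_t\le C\rho_n^{\min\{1,\gamma(1+\kappa)^t\}}$. Thus $\delta_N\le C\rho_n$.

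The total failure probability is at most $(N+1)/n$. The loss is always bounded because $\hat b\in\mathcal B$, so the bound in expectation follows. ∎

### A.3 PROOF OF THEOREM 5

**The hypotheses.** We perturb $b^0(y)=-y$ in the first $k$ coordinates only. The other coordinates are independent of these and have the same law under all hypotheses, so we work in $\mathbb R^k$.

Let $\pi_x$ be the density of the Gaussian law with mean $x$ and covariance $I_k$. Put $\nabla^\perp=(\partial_2,-\partial_1,0,\dots,0)$, and fix a nonzero $\zeta\in C_c^\infty((-\frac12,\frac12)^k)$. Take $M=\lfloor1/h\rfloor^k$ disjoint open cubes of side $h$ in $[0,1]^k$, with centers $z_l$. Define
$$\zeta_l(y)=\eta h^{\beta+2}\zeta\Big(\frac{y-z_l}h\Big),\qquad u_l=\frac{\nabla^\perp\partial_1\zeta_l}{\pi_0},\qquad b^l=b^0+u_l.$$
We have $\|u_l\|_{C^\beta}\le C\eta$. For a small constant $\eta$, it follows that $b^l\in\mathcal B_{\rm lin}$ and $|u_l|\le1/2$. The drifts $b^0,\dots,b^M$ are pairwise at distance at least $c\eta\rho_n$ on $Q_1$.

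**A bound for every shift.** Fix $x$ and $l$, and let $\mathcal A=\Delta-(y-x)\cdot\nabla$. Let $\mathcal H$ be the mean-zero subspace of $L^2(\pi_x)$, and write $\|\cdot\|$ for the $L^2(\pi_x)$ norm. For $H\in\mathcal H$, let $\varphi_H$ solve $-\mathcal A\varphi_H=H$. Expansion in Hermite polynomials gives
$$\|\nabla\varphi_H\|^2+\|\nabla^2\varphi_H\|^2=\|H\|^2.$$
Put $\Lambda(H)=\int u_l\cdot\nabla\varphi_H\,\pi_x$. Since $\nabla(\pi_x/\pi_0)=x\,\pi_x/\pi_0$, two integrations by parts give
$$\Lambda(H)=\int\zeta_l\,\frac{\pi_x}{\pi_0}\,(x_1+\partial_1)(x_2\partial_1-x_1\partial_2)\varphi_H\,dy,$$
where $x_1,x_2$ denote coordinates of $x$. The quantity $(1+|x|^2)^2\pi_x(y)/\pi_0(y)^2$ is bounded over $x\in\mathbb R^k$ and $y\in[0,1]^k$. By Cauchy–Schwarz, uniformly in $x$,
$$\|\Lambda\|^2\le C\int\zeta_l^2\,dy\le C\eta^2h^{2\beta+4+k}.$$

The bilinear form $(g,H)\mapsto\int g\,u_l\cdot\nabla\varphi_H\,\pi_x$ has norm at most $1/2$. A Neumann series therefore yields $g\in\mathcal H$ with $\|g\|\le2\|\Lambda\|$ and
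$$\int gH\,\pi_x=\int(1+g)\,u_l\cdot\nabla\varphi_H\,\pi_x\qquad\text{for all }H\in\mathcal H.$$
Taking $H=-\mathcal A\varphi$ gives
$$\int(\mathcal A\varphi+u_l\cdot\nabla\varphi)(1+g)\pi_x=0\qquad\text{for all }\varphi\in C_c^\infty.$$
For a Lipschitz drift, $C_c^\infty$ is a core of the generator (Ethier and Kurtz, 1986, Chapter 8, Theorem 2.5). So $(1+g)\pi_x$ is an invariant finite signed measure of total mass one. By Lemma 8(d), it equals $p^{b^l}_x$. We conclude that
$$\sup_x\mathrm{KL}\big(p^{b^l}_x\,\|\,p^{b^0}_x\big)\le\sup_x\chi^2\big(p^{b^l}_x\,\|\,\pi_x\big)\le C\eta^2\,\frac{\log n}n.$$

**Conclusion.** Consider any adaptive experiment. By the chain rule, the divergence between the laws of its transcript under $b^l$ and $b^0$ is at most $C\eta^2\log n$. For small $\eta$, this is at most $\frac1{16}\log M$. Fano's inequality, in the form of Tsybakov (2009, Theorem 2.5), finishes the proof. ∎

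### A.4 PROOF OF THEOREM 6

Write $x=R\theta$ with $|\theta|=1$. Let $\mu$ be the stationary law, and let $B(y,r)$ denote a Euclidean ball.

**Rescaling.** Take any sequence of triples $(b,x,y)$ with $b\in\mathcal B$, $y\in Q_3$ and $R\to\infty$. Put $q_R(z)=p^b_x(y+z/R)/p^b_x(y)$. By (5) and Lemma 8(b), $|\nabla\log q_R|\le C$ on $|z|\le R$. Also, $q_R$ solves (6). Interior estimates give a subsequence along which $\theta$ converges and $q_R\to q$ in $C^1_{\rm loc}$. Writing $\theta$ also for the limit, we have
$$q>0,\qquad q(0)=1,\qquad\Delta q=\theta\cdot\nabla q,\qquad s^b_x(y)/R\to\nabla q(0).$$
Since the sequence was arbitrary, part 1 follows if every such limit has $\theta\cdot\nabla q(0)>0$. For part 2 it suffices to identify $\nabla q(0)$.

**Part 1.** We first find constants $\Gamma,c>0$ such that, for large $R$,
$$\mu(B(y,\Gamma r))\ge c\,e^{cRr}\mu(B(y,r))\qquad\text{for }1/R\le r\le1.\tag{11}$$
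By (5) and Lemma 8(b), $\mu(B(y,r))\ge e^{-C_0R^2}$. Also by (5), every point of $B(y,1)$ is at distance at least $c_1R$ from $y^*$.

Let $Y$ be the stationary process and $Z_t=Y_t-y^*-\sqrt2W_t$. Conditions 2 and 3 give
$$\tfrac{d}{dt}|Z_t|^2=2Z_t\cdot v(Y_t)\le2L-\tfrac m2|Z_t|^2+C|W_t|^2.$$
Consequently,
$$|Y_T-y^*|^2\le2e^{-mT/2}|Y_0-y^*|^2+C\Big(1+\sup_{t\le T}|W_t|^2\Big).\tag{12}$$

We now choose three constants in turn.

- By Lemma 8(a), choose $C_1$ so that $|Y_0-y^*|>C_1R$ has probability at most $\frac14e^{-C_0R^2}$.
- Choose $T$ with $2e^{-mT/2}C_1^2\le c_1^2/2$. If $|Y_0-y^*|\le C_1R$ and $Y_T\in B(y,r)$, then (12) forces $\sup_{t\le T}|W_t|\ge c_2R$.
- Divide $[0,T]$ into $D$ equal intervals. The probability that, on one of them, $W$ moves more than $c_2R/2$ from its value at the left endpoint is at most $2dD\exp(-c_2^2R^2D/(8dT))$. Choose $D$ so that this is at most $\frac14e^{-C_0R^2}$ for large $R$.

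Removing the two exceptional events leaves at least half the probability of $\{Y_T\in B(y,r)\}$. On what remains, $|W_t|\ge c_2R/2$ at some grid time $t>0$. Put $c_3=c_2/(2\sqrt d)$. There are then a grid time $t>0$ and a signed coordinate vector $e$ such that the event
$$E=\{Y_T\in B(y,r),\ e\cdot W_t\ge c_3R\}$$
has probability at least $\mu(B(y,r))/(4dD)$.

Regard $E$ as a set of pairs $(Y_0,W)$, and put $\eta_s=r\min\{s/t,1\}\,e$. The Cameron–Martin formula gives
$$\mathbb P\big((Y_0,W+\eta)\in E\big)=\mathbb E\Big[\mathbf 1_E\exp\Big(\frac{r\,e\cdot W_t}t-\frac{r^2}{2t}\Big)\Big]\ge\exp\Big(\frac{c_3Rr}{2T}\Big)\mathbb P(E).$$
By Grönwall's inequality, the solutions driven by $W$ and by $W+\eta$ differ at time $T$ by at most $\sqrt2\,r\exp(LT)$. So the left side is at most $\mu(B(y,\Gamma r))$, with $\Gamma=1+\sqrt2\exp(LT)$. This proves (11).

Taking $r=a/R$ and passing to the limit gives
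$$\int_{B(0,\Gamma a)}q\ \ge\ ce^{ca}\int_{B(0,a)}q\qquad\text{for all }a\ge1.$$
Hence $q$ is not constant. The function $H=e^{-\theta\cdot z/2}q$ solves $\Delta H=H/4$. By Lemma 10,
$$q(z)=\int e^{(\theta+\omega)\cdot z/2}\,\nu(d\omega),\qquad\theta\cdot\nabla q(0)=\frac12\int(1+\theta\cdot\omega)\,\nu(d\omega).$$
The last integral vanishes only if $\nu$ is concentrated at $-\theta$, in which case $q$ is constant. It is therefore positive.

**Part 2.** Conditions 2 and 3 imply $\|A\|\le L$ and $y\cdot Ay\ge m|y|^2$. It follows that $I/L\preceq\Sigma\preceq I/m$. Pass to a further subsequence along which $\Sigma^{-1}A^{-1}\theta$ converges to a vector $\xi$. We show that $q(z)=e^{\xi\cdot z}$.

Take a stationary solution indexed by all real times. Variation of constants gives
$$|Y_0-A^{-1}x-Z|\le L/m,\qquad Z=\sqrt2\int_{-\infty}^0e^{As}\,dW_s.\tag{13}$$
The vector $Z$ is centered Gaussian with covariance $\Sigma$. Fix $\tau\in(0,1)$ and put $U=(W_0-W_{-\tau})/(\sqrt2\tau)$. Gaussian regression gives
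$$U=(I+O(\tau))\,\Sigma^{-1}Z+U',$$
where $U'$ is centered Gaussian, independent of $Z$, with covariance at most $I/(2\tau)$.

Fix $z,z'\in\mathbb R^d$ and $a>0$, and let $E=\{Y_0\in B(y+z'/R,\,a/R)\}$. For large $R$, (13) shows that $E$ implies $|Z+A^{-1}x|\le C$, which in turn implies $|Y_0|\le C'$. By Lemma 8(b), $\mathbb P(|Y_0|\le C')\le e^{CR}\,\mathbb P(E)$. Using the independence of $U'$ and $Z$,
$$\mathbb P(E,\ |U'|>\tau R)\le e^{CR}\,\mathbb P(E)\cdot2d\,e^{-\tau^3R^2/d}=o(\mathbb P(E)).$$
Conditionally on $E$, we thus have $|U/R+\xi|\le C\tau$ with probability tending to one.

Now keep $Y_{-\tau}$ fixed, and shift the noise on $[-\tau,0]$ by $\eta_s=-z(s+\tau)/(\sqrt2R\tau)$. This moves $Y_0$ by $-z/R+O(\tau|z|/R)$. The Cameron–Martin density is $\exp(-z\cdot U/R-|z|^2/(4R^2\tau))$. Arguing as in part 1 and letting $R\to\infty$, we get
$$\int_{B(z'+z,\,a+C\tau|z|)}q\ \ge\ e^{\xi\cdot z-C\tau|z|}\int_{B(z',a)}q.$$
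Let $\tau\to0$, divide by the volume of the ball, and let $a\to0$. This gives $q(z'+z)\ge e^{\xi\cdot z}q(z')$ for all $z,z'$. Exchanging the two points gives equality. Hence $\nabla q(0)=\xi$. ∎

### A.5 PROOF OF THEOREM 7

**Part 1.** By (5) and Lemma 8(b), there is $C_2$ such that $|s^b_0|\le C_2$ and $|s^b_{R\theta}|\le C_2R$ on $Q_3$, for $R\ge1$ and $|\theta|=1$. Let $\theta_1,\dots,\theta_J$ be a $c_0/(2C_2)$-net of the unit sphere, and put $x_j=R\theta_j$. Given a unit vector $\xi$, choose the nearest $\theta_j$. By Theorem 6,
$$\xi\cdot(s^b_j-s^b_0)\ge c_0R/2-C_2\ge1\qquad\text{on }Q_3,$$
once $R$ is large enough. Thus $G_bG_b^\top\succeq I$ for every $b\in\mathcal B$.

**Part 2.** By Theorem 6, $G_b=R\,\Sigma^{-1}A^{-1}+o(R)$ uniformly. The smallest singular value of $\Sigma^{-1}A^{-1}$ is at least $m/L$, which proves the claim.

**Part 3.** We first show that $x\mapsto p^b_x$ is real analytic with values in $C^2(Q_4)$. Let $\mathcal V$ be the Banach space of complex measurable functions with norm $\sup|g|/V$. Let $Y$ be the unshifted diffusion started at $y$. For $z\in\mathbb C^d$, set
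$$P^zg(y)=\mathbb E\big[g(Y_1)\exp(z\cdot W_1/\sqrt2-z\cdot z/4)\big].$$
By Cauchy–Schwarz and the bound $\mathbb EV(Y_1)^2\le CV(y)^2$, this is an entire family of bounded operators on $\mathcal V$. For real $x$, Girsanov's theorem identifies $P^x$ with the time-one transition operator of the shifted diffusion.

By Lemma 8(d), $1$ is a simple isolated eigenvalue of $P^x$, with spectral projection $g\mapsto\int gp^b_x$. Such projections depend analytically on the parameter (Kato, 1995, Chapter VII). So $x\mapsto p^b_x$ is real analytic in the dual of $\mathcal V$. It takes values in the closed subspace $L^1(V\,dy)$, and is therefore real analytic in $L^1$.

By the identity theorem, its local complex extension solves $\Delta p=\nabla\cdot((b+z)p)$ in distributions. Interior $L^s$ and Schauder estimates for the Laplacian allow complex lower-order terms. They bound the $C^{2,\alpha}(Q_4)$ norm of the extension by its $L^1$ norm, locally uniformly in $z$. Cauchy's estimates then give analyticity in $C^2(Q_4)$.

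For $y\in(-4,4)^d$ and a unit vector $\xi$, define
$$F(y,\xi,x)=\xi\cdot\big(s^b_x(y)-s^b_0(y)\big).$$
This function is analytic in $x$, and all its $x$-derivatives are jointly $C^1$. For $y\in Q_3$ it is not identically zero in $x$, because $F(y,\xi,R\xi)\to\infty$ by Theorem 6.

Suppose that $G_b(y)$ has rank less than $d$ at some $y\in Q_3$. Then there is $\xi$ with $F(y,\xi,x_j)=0$ for $j=1,\dots,2d$. Each of these zeros has finite order. So there are multi-indices $\iota_1,\dots,\iota_{2d}$ with
$$\partial_x^{\iota_j}F(y,\xi,x_j)=0,\qquad\nabla_x\partial_x^{\iota_j}F(y,\xi,x_j)\ne0\qquad(j=1,\dots,2d).$$
For fixed multi-indices, these conditions define a $C^1$ submanifold of codimension $2d$ in the space of $(y,\xi,x_1,\dots,x_{2d})$. Its dimension is
$$(2d-1)+2d^2-2d=2d^2-1,$$
so its projection onto the design space $\mathbb R^{2d^2}$ is a null set. There are countably many choices of multi-indices. For almost every design, $G_b$ therefore has full rank throughout $Q_3$, and compactness gives $\sigma>0$. ∎
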